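\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}

\begin{frontmatter}
\title{Convex local regularizers of Wasserstein barycenters for
$\varphi$-exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how far the matrix description of regularized
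Wasserstein barycenters of $q$-Gaussian measures, due to Kum, Duong, Lim and
Yun, can be extended by changing the regularizer. We allow the integral of any
convex function of the density and of finitely many of its derivatives, subject
to polynomial growth in the derivatives and to the normalization and lower bound
customary for entropies. In dimension $d\ge2$, we prove that if such a
regularizer is nontrivial and keeps the barycenters of a $\varphi$-exponential
family inside the family for every regularization parameter, then the family is
$q$-Gaussian. If moreover $q>1$, the regularizer is the Tsallis entropy, up to
additive and multiplicative constants. Neither $q>1$ nor $d\ge2$ can be dropped.
For every $0<q\le1$ we construct second-order regularizers that preserve the
$q$-Gaussian measures and lead to new matrix equations. For $d=1$ we construct a
continuum of other $\varphi$-exponential families that are preserved by Sobolev
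penalties.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Families preserved by regularized barycenters}
This paper concerns the minimization problem
\begin{equation}\label{eq:problem}
\min_{\mu\in\Ptwo}\ \sum_{i=1}^n\frac{\lambda_i}{2}W_2^2(\mu,\mu_i)+\gamma F(\mu).
\end{equation}
Here $\Ptwo$ consists of the probability measures with finite second moment,
$W_2$ is the quadratic Wasserstein distance, the weights $\lambda_i\ge0$ add up
to one, and $F$ is a convex functional, called the regularizer. We say that $F$
\emph{preserves} a family $\G\subset\Ptwo$ if \eqref{eq:problem} has a minimizer
in $\G$ for all $\gamma>0$, all $n$, all weights and all
$\mu_1,\dots,\mu_n\in\G$. If $\G$ is parametrized by means and covariances, the
problem then reduces to one on positive definite matrices.

\subsection{Literature review}
For $\gamma=0$, Agueh and Carlier \cite{AC} showed that the barycenter of
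Gaussian measures is Gaussian; the equation for its covariance is analyzed
further in \cite{BJL}. The same equation holds for every location-scatter family
with a radially symmetric generator, see \cite{Aldrigo}. Convex regularizers
were introduced by Bigot, Cazelles and Papadakis \cite{BCP}, who use both
entropies and Sobolev norms. The case of the Boltzmann entropy is studied in
depth in \cite{CEK}.

Kum, Duong, Lim and Yun \cite{KDLY} looked for large classes of measures on
which \eqref{eq:problem} remains a matrix problem. They proved that the Tsallis
entropy preserves the $q$-Gaussian measures for $0<q<\frac{d+4}{d+2}$. For
general $\varphi$-exponential measures they treated only $\gamma=0$, having no
suitable entropy formula. This leaves the question whether some other
regularizer, possibly designed for the given $\varphi$, would do.

The closest negative result that we know is due to Takatsu
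\cite[Theorem 5.1 and Corollary 5.2]{Takatsu}. Under mild conditions on
$\varphi$, the $\varphi$-exponential family is invariant under the nonlinear
Fokker--Planck equation built from $\ln_\varphi$ only if $\varphi$ is a multiple
of a power. This concerns one functional for each $\varphi$, and that functional
contains no derivatives. Functionals with derivatives offer much more freedom.
Several of them are known to have $q$-Gaussian minimizers under moment
constraints, including generalized Fisher informations \cite{LYZ,Bercher} and
the energies of the fourth-order equations in \cite{DM,MMS}. We are not aware of
a converse that allows derivatives.

\subsection{$\varphi$-exponential distributions and local regularizers}
A \emph{generator} is a continuous function $g:[0,\infty)\to[0,\infty)$ that is
positive and strictly decreasing on an interval $[0,r_*)$, $0<r_*\le\infty$,
vanishes outside it, and makes $g(|x|^2)$ a probability density on $\R^d$ with
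covariance $I$. For $V$ in the cone $\Sp$ of positive definite $d\times d$
matrices, put
\[
G_V(x):=(\det V)^{-1/2}g(\langle x,V^{-1}x\rangle),\qquad
E_V:=\{x:\langle x,V^{-1}x\rangle\le r_*\}.
\]
We identify measures with their densities, so $E_V$ is the support of $G_V$. The
\emph{elliptical family} generated by $g$ is
$\G=\{G_V(\cdot-v):v\in\R^d,\ V\in\Sp\}$.

Given a positive, continuous, strictly increasing $\varphi$ on $(0,\infty)$, let
$\ln_\varphi t=\int_1^t ds/\varphi(s)$, and let $\exp_\varphi$ be its inverse,
extended by zero to the left. A \emph{$\varphi$-exponential family} is an
elliptical family with $g(r)=\exp_\varphi(\lambda-cr)$. The \emph{$q$-Gaussian
family} $\G_q$, $q<\frac{d+4}{d+2}$, has the generator
\[
g(r)=C_0\big(1-\tfrac12(1-q)C_1r\big)_+^{1/(1-q)},
\]
where $C_0,C_1>0$ are fixed by the normalization; for $q=1$ it is the Gaussian
family. For $q>0$ it corresponds to $\varphi(s)=s^q$, but we also allow $q\le0$.
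We write $\ln_qs=(s^{1-q}-1)/(1-q)$ and $\ln_1=\ln$. The Tsallis entropy is
$\int\mu\ln_q\mu\,dx$.

For $k\ge0$, let $\Xi$ be the space of tuples $\xi=(\xi_1,\dots,\xi_k)$, where
$\xi_j$ is a symmetric $j$-tensor on $\R^d$, and let $|\xi|=\max_j|\xi_j|$.
Write $J\mu=(\mu,\nabla\mu,\dots,\nabla^k\mu)$.

\begin{definition}\label{def:local}
Let $L:(0,\infty)\times\Xi\to\R$ be convex. Assume that, for some $C>0$,
$\frac d{d+2}<\alpha<1$ and $p_0\ge1$,
\begin{enumerate}[(L1)]
\item $L(s,0)\to0$ as $s\downarrow0$;
\item $L(s,\xi)\ge-C(s+s^\alpha)$;
\item $L(1,\xi)\le C(1+|\xi|)^{p_0}$.
\end{enumerate}
The associated \emph{local regularizer} is
\[
F(\mu):=\int_{\{\mu>0\}}L(J\mu)\,dx\quad\text{if }\mu\in W^{k,1}_{\rm loc}(\R^d),
\]
and $F(\mu):=+\infty$ otherwise. If $L$ does not depend on $\xi$, we take $k=0$.
We call $F$ \emph{trivial} if $L(s,\xi)=cs$ for a constant $c$.
\end{definition}

No smoothness, strict convexity, homogeneity or rotation invariance of $L$ is
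assumed. The class contains the Boltzmann and Tsallis entropies, the Fisher
information, the penalties $\int|\nabla^k\mu|^p\,dx$ with $p\ge1$, their
anisotropic versions, and all positive linear combinations of these.

\subsection{Main results of the paper}
Our first result is that in dimension at least two, local regularizers preserve
no new elliptical family.

\begin{theorem}\label{thm:main1}
Let $d\ge2$, and suppose that a nontrivial local regularizer $F$ preserves an
elliptical family $\G$. Then $\G=\G_q$ for some $q<\frac{d+4}{d+2}$. Moreover:
\begin{enumerate}
\item If $L$ does not depend on $\xi$, then $L(s)=a\,s\ln_qs+bs$ with $a>0$.
\item If $L$ depends on $\xi$, then $q\le1$.
\end{enumerate}
\end{theorem}

Together with \cite{KDLY}, this shows that for $d\ge2$ a $\varphi$-exponential
family is preserved by a nontrivial local regularizer if and only if it is
$q$-Gaussian. In the heavy-tailed case $q>1$, the regularizer of \cite{KDLY} is
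the only one, up to constants. Our second result shows that the restrictions
$q>1$ and $d\ge2$ are needed.

\begin{theorem}\label{thm:main2}\
\begin{enumerate}
\item Let $d\ge1$, $0<q\le1$ and $p\ge(2-q)/q$. Then
$\int\mu^{2-q}(-\Delta\ln_q\mu)_+^p\,dx$ is a local regularizer that preserves
$\G_q$. The covariance of the barycenter is the unique positive definite
solution of the matrix equation \eqref{eq:newequation}.
\item Let $d=1$, $p>1$ and $p\ne2$. Then $\int|\mu''|^p\,dx$ preserves a
$\varphi$-exponential family that is not $q$-Gaussian for any $q$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main1} combines Theorems \ref{thm:entropy} and
\ref{thm:derivatives}. Theorem \ref{thm:main2} combines Theorems
\ref{thm:second} and \ref{thm:line}. The proof of Theorem \ref{thm:main1} uses
only the case $n=1$ and a sequence of parameters $\gamma\to0$. We make no claim
about a single fixed $\gamma$, or about integrands that are nonconvex, depend on
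$x$, or violate (L3).

The main difficulty is that $L$ is unknown and has arbitrarily many variables.
We avoid its Euler--Lagrange equation by testing $F$ on ellipsoids of fixed
volume that become very thin in one direction. In the limit $F$ turns into a sum
of energies of parallel one-dimensional slices. Compressing slices separately
shows that the energy of a slice is proportional to its second moment. Moving
mass between slices then shows that their variance is a nonincreasing affine
function of the squared distance from the center. This forces a $q$-Gaussian
with $q\le1$.

Some ingredients are borrowed. The limit follows the pattern of dimension
reduction by $\Gamma$-convergence, as in \cite{LR}, and its scales are chosen by
the classical device of P\'olya peaks. The last step is a variant of Kelker's
characterization of the normal law, among elliptical laws, by constant
conditional variance \cite{Kelker}.

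\subsection{Organization of the paper}
Section \ref{sec:prelim} collects preliminaries and relates preservation to
minimization under moment constraints. Section \ref{sec:entropy} treats
regularizers without derivatives, and Section \ref{sec:derivatives} those with
derivatives. The two constructions are given in Sections \ref{sec:second} and
\ref{sec:line}.

\section{Wasserstein metric, elliptical families and local regularizers}
\label{sec:prelim}
In this section $d\ge1$, $\G$ is an elliptical family, $F$ is a local
regularizer, and $f(V):=F(G_V)$. We write $\langle A,B\rangle=\tr(AB)$ for
symmetric matrices, and $M(\eta)=\int xx^T\,d\eta$.

\subsection{Wasserstein metric}
If $\mu,\mu'\in\Ptwo$ have means $v,v'$ and covariances $V,A\in\Sp$, then
Gelbrich's inequality \cite{Gelbrich} states that
\begin{equation}\label{eq:gelbrich}
W_2^2(\mu,\mu')\ge|v-v'|^2+\tr V+\tr A-2\tr(V^{1/2}AV^{1/2})^{1/2}.
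\end{equation}
Equality holds if $\mu,\mu'\in\G$, and the optimal map from $G_V$ to $G_A$ is
\begin{equation}\label{eq:T}
T=V^{-1/2}(V^{1/2}AV^{1/2})^{1/2}V^{-1/2}.
\end{equation}
The function $V\mapsto W_2^2(G_V,G_A)$ is strictly convex, with gradient $I-T$
\cite{BJL}.

The functional $\mu\mapsto W_2^2(\mu,G_A)$ is strictly convex along mixtures.
Otherwise the average of two different optimal plans starting from $G_A$ would
be optimal without being induced by a map, contrary to Brenier's theorem
\cite{Brenier}. We also need its behavior along mixtures near $G_A$ itself.

\begin{lemma}\label{lem:mixture}
Let $\eta\in\Ptwo$ and $\mu_\eps=(1-\eps)G_V+\eps\eta$. Then
\[
\limsup_{\eps\downarrow0}\ \eps^{-1}W_2^2(\mu_\eps,G_V)\le\int\dist(x,E_V)^2\,d\eta.
\]
\end{lemma}
\begin{proof}
Let $Y,Y'$ be independent random vectors with bounded densities, compactly
supported in the interior of $E_V$. The laws $\omega_i$ of
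$(1-\frac iN)Y+\frac iNY'$, $0\le i\le N$, have the same two properties. For
small $\eps$, the measure $\omega=(1-\eps)G_V-\eps\sum_i\omega_i$ is therefore
nonnegative, and
\[
G_V=\omega+\eps(G_V+\omega_0+\dots+\omega_N),\qquad
\mu_\eps=\omega+\eps(\omega_0+\dots+\omega_N+\eta).
\]
Matching the terms in the order written gives
\[
\eps^{-1}W_2^2(\mu_\eps,G_V)\le
W_2^2(G_V,\omega_0)+\tfrac1N\mathbb{E}|Y-Y'|^2+W_2^2(\omega_N,\eta).
\]
Let $\eps\to0$ and then $N\to\infty$. Finally, let the law of $Y$ tend in $W_2$
to $G_V$, and that of $Y'$ to the image of $\eta$ under the projection onto
$E_V$.
\end{proof}

\subsection{Local regularizers}
By (L1), $L$ remains convex if we add the origin to its domain and set
$L(0,0)=0$. In particular $L(\theta s,\theta\xi)\le\theta L(s,\xi)$ for
$0\le\theta\le1$. Since $J\mu=0$ almost everywhere on $\{\mu=0\}$, we have
$F(\mu)=\int_{\R^d}L(J\mu)\,dx$, and $F$ is convex and translation invariant.
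Since $\alpha>\frac d{d+2}$, H\"older's inequality gives
$\int\mu^\alpha\le C(1+\tr M(\mu))^\alpha$. Thus $F$ is well defined and
\begin{equation}\label{eq:lower}
F(\mu)\ge-C(1+\tr M(\mu)).
\end{equation}

Fix $\sigma=kp_0+1$ and the convex integrand $K(s,\xi)=s(1+|\xi|/s)^\sigma$. Fix
also a probability density $\rho=c(1-|x|^2)_+^N$ with $N>k\sigma+k$, and put
$\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$. Then $\rho\in C^k$ and
$\int K(J\rho_\delta)<\infty$. By Jensen's inequality, for every $\eta\in\Ptwo$,
\begin{equation}\label{eq:jensen}
\int K\big(J(\eta*\rho_\delta)\big)\,dx\le\int K(J\rho_\delta)\,dx .
\end{equation}

\begin{lemma}\label{lem:basic}\
\begin{enumerate}[(a)]
\item Suppose that $L(1,\xi)\le c(1+|\xi|)^\tau$ for all $\xi$, with
$c,\tau\ge0$. Then, for $S\ge1$ and $0<s\le S$,
\[
L(s,\xi)\le c\,(2S)^\tau s\,(1+|\xi|/s)^\tau+s\,L(2S,0)_+ .
\]
\item $F(\eta*\rho_\delta)\le C_\delta<\infty$, uniformly in $\eta\in\Ptwo$.
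\item $f$ is lower semicontinuous on $\Sp$.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $\theta=s/(2S)$ and $\theta'=(s-\theta)/(2S)$ lie between $0$ and
$\min(s,\frac12)$, and
\[
(s,\xi)=\theta\,(1,\xi/\theta)+\theta'(2S,0)+(1-\theta-\theta')(0,0).
\]
Convexity gives (a). Part (b) follows from (a), \eqref{eq:jensen} and
$\eta*\rho_\delta\le\max\rho_\delta$.

For (c) we may assume $G_I\in W^{k,1}_{\rm loc}$, since otherwise
$f\equiv\infty$. If $V_i\to V$, then $JG_{V_i}\to JG_V$ in $L^1_{\rm loc}$,
hence almost everywhere along a subsequence. Apply Fatou's lemma to
$L+C(s+s^\alpha)\ge0$, and note that $\int G_V^\alpha$ is continuous in $V$.
\end{proof}

\subsection{Reduction to a moment problem}
We now replace preservation by a property that does not involve $W_2$. Its
advantage is that it is stable under linear changes of variables and under the
limit taken in Section \ref{sec:derivatives}.

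\begin{definition}
A functional $H:\Ptwo\to(-\infty,\infty]$ has the \emph{moment property} if
$V\mapsto H(G_V)$ is finite and convex on $\Sp$, and has at each $V$ a
subgradient $-B$ such that
\begin{equation}\label{eq:moment}
H(\eta)+\langle B,M(\eta)-V\rangle\ge H(G_V)
\end{equation}
for every $\eta\in\Ptwo$ supported in $E_V$.
\end{definition}

\begin{proposition}\label{prop:moment}
If $F$ preserves $\G$, then $F$ has the moment property.
\end{proposition}
\begin{proof}
\textbf{Step 1: every $G_V$ is a regularized barycenter.}
The functional $\frac12W_2^2(\cdot,G_A)+\gamma F$ has a minimizer in $\G$. The
minimum is finite by Lemma \ref{lem:basic}(b). The minimizer is unique by strict
convexity, and it is centered by the equality case of \eqref{eq:gelbrich}.
Denote its covariance by $P_\gamma(A)$.

Let $\mathbb B\subset\Sp$ be a closed ball, $A\in\mathbb B$, and
$w=W_2(G_{P_\gamma(A)},G_A)$. Comparison with $G_A*\rho_\delta$, together with
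\eqref{eq:lower}, gives
\[
\tfrac12w^2-\gamma C_{\mathbb B}(1+w^2)\le\tfrac12\delta^2+\gamma C_\delta .
\]
As $\delta$ is arbitrary, $P_\gamma(A)\to A$ uniformly on $\mathbb B$ when
$\gamma\to0$. Fix $\gamma$ so small that $P_\gamma(\mathbb B)$ lies in a compact
subset of $\Sp$ and $P_\gamma$ moves no point of $\mathbb B$ by more than half
the radius. By Lemma \ref{lem:basic}(c) and uniqueness, $P_\gamma$ is continuous
on $\mathbb B$.

Let $\mathbb B'$ be the concentric ball of half the radius, and let
$V\in\mathbb B'$. The map $A\mapsto A-P_\gamma(A)+V$ sends $\mathbb B$ into
itself, so Brouwer's theorem gives $A\in\mathbb B$ with $P_\gamma(A)=V$. In
particular $f(V)<\infty$.

\textbf{Step 2: first variation.}
With $T$ as in \eqref{eq:T}, we have the identity
\[
|x-y|^2=\langle x,(I-T)x\rangle+\langle y,(I-T^{-1})y\rangle
+|T^{1/2}(x-T^{-1}y)|^2 .
\]
Couple $x\sim\mu$ optimally with $x'\sim G_V$, and take $y=Tx'$. This gives
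\[
W_2^2(\mu,G_A)\le W_2^2(G_V,G_A)+\langle I-T,M(\mu)-V\rangle+\|T\|\,W_2^2(\mu,G_V).
\]
Put $B=(I-T)/(2\gamma)$ and $c=\|T\|/(2\gamma)$. By the minimality of $G_V$,
\[
F(\mu)+\langle B,M(\mu)-V\rangle+c\,W_2^2(\mu,G_V)\ge f(V).
\]
Insert $\mu=(1-\eps)G_V+\eps\eta$, use the convexity of $F$, divide by $\eps$
and apply Lemma \ref{lem:mixture}. For every $\eta\in\Ptwo$ we obtain
\begin{equation}\label{eq:penalized}
F(\eta)+\langle B,M(\eta)-V\rangle+c\int\dist(x,E_V)^2\,d\eta\ge f(V).
\end{equation}
This contains \eqref{eq:moment}.

\textbf{Step 3: convexity of $f$.}
Take $\eta=G_{V'}$ with $V'\in\mathbb B$. On $E_{V'}$ we have
$\dist(x,E_V)\le C|V'-V|$, so the integral in \eqref{eq:penalized} is at most
$C|V'-V|^2\|G_{V'}-G_V\|_{L^1}$. Since $B$ and $c$ are bounded for
$V\in\mathbb B'$, the function $f$ is Lipschitz on $\mathbb B'$. Moreover,
\begin{equation}\label{eq:secondorder}
f(V')\ge f(V)-\langle B,V'-V\rangle-o(|V'-V|^2)\quad\text{as }V'\to V .
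\end{equation}
The ball was arbitrary, so $f$ is continuous on $\Sp$ and \eqref{eq:secondorder}
holds at every $V$.

Suppose that $f$ is not convex on a segment $(V_t)_{0\le t\le1}$. Then, for a
suitable slope $a$ and small $\eps>0$, the function $f(V_t)+\eps t^2-at$ has an
interior local maximum. At that point
$f(V_{t+h})+f(V_{t-h})-2f(V_t)\le-2\eps h^2$ for small $h$, contradicting
\eqref{eq:secondorder}. Hence $f$ is convex, and \eqref{eq:secondorder} shows
that $-B\in\partial f(V)$.
\end{proof}

In the opposite direction we use the argument by which \cite{KDLY} treats the
Tsallis entropy.

\begin{lemma}\label{lem:sufficient}
Let $F\ge0$. Suppose that each $G_V$ minimizes $F$ among the measures with mean
zero and covariance $V$. Suppose also that $f$ is finite and differentiable, and
that $f(V)\to\infty$ when $V$ tends to a singular matrix. Then $F$ preserves
$\G$. For $\mu_i=G_{A_i}(\cdot-v_i)$, the unique minimizer of \eqref{eq:problem}
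is $G_X(\cdot-\sum_i\lambda_iv_i)$, where $X$ is the unique solution in $\Sp$ of
\begin{equation}\label{eq:general}
X+2\gamma X^{1/2}\nabla f(X)X^{1/2}=\sum_{i=1}^n\lambda_i(X^{1/2}A_iX^{1/2})^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
A measure with $F<\infty$ has a density, hence a covariance in $\Sp$. By
\eqref{eq:gelbrich}, replacing it by the member of $\G$ with the same mean and
covariance does not increase the objective. The best mean is
$\sum_i\lambda_iv_i$. It remains to minimize
$\sum_i\frac{\lambda_i}2W_2^2(G_X,G_{A_i})+\gamma f(X)$. This function tends to
infinity at the boundary of $\Sp$ and at infinity, so it has a minimizer. Thus
$F$ preserves $\G$, and $f$ is convex by Proposition \ref{prop:moment}. By
\eqref{eq:T}, the gradient of the reduced objective vanishes exactly when
\eqref{eq:general} holds. Both uniqueness statements follow from strict
convexity.
\end{proof}

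\section{Regularization of barycenters by entropy functionals}
\label{sec:entropy}
In this section we take $k=0$, so that $F(\mu)=\int U(\mu)\,dx$. As in
\cite[Theorem 4.1]{Takatsu}, dilations lead to a functional equation whose
solutions are powers.

\begin{theorem}\label{thm:entropy}
Let $d\ge1$. If a nontrivial local regularizer $\int U(\mu)\,dx$ preserves an
elliptical family $\G$, then $\G=\G_q$ and $U(s)=a\,s\ln_qs+bs$ for some
$q<\frac{d+4}{d+2}$, $a>0$ and $b\in\R$.
\end{theorem}
\begin{proof}
Let $t>0$ and $V=t^{-2/d}I$, and let $B$ be given by Proposition
\ref{prop:moment}. Take distinct interior points $x,x'$ of $E_V$. In
\eqref{eq:moment}, decrease $G_V$ by $\eps$ on a small ball about $x$, and
increase it by $\eps$ on an equal ball about $x'$. Let $\eps\to0$ and then
shrink the balls. The one-sided derivatives $U'_-$ and $U'_+$ are lower and
upper semicontinuous respectively, so
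\[
U'_-(G_V(x))+\langle x,Bx\rangle\le U'_+(G_V(x'))+\langle x',Bx'\rangle .
\]
This is also true for $x=x'$. Hence there is a constant $c$ with
$c-\langle x,Bx\rangle\in\partial U(G_V(x))$ at all interior points. On the
first coordinate axis this reads
\begin{equation}\label{eq:functional}
c_0(t)-c_1(t)r\in\partial U(t\,g(r)),\qquad0\le r<r_* .
\end{equation}
Thus $\partial U$ has a continuous selection on each interval $(0,tg(0))$, and
$U$ is $C^1$. On each of these nested intervals $U'$ is either constant or
strictly increasing. As $F$ is nontrivial, $U'$ is strictly increasing
everywhere.

Put $H(y)=U'(e^y)$. Eliminating $r$ between \eqref{eq:functional} for $t=e^x$
and for $t=1$ gives
\[
H(x+y)=a_1(x)+a_2(x)H(y),\qquad x\in\R,\quad y<\ln g(0).
\]
Since $H$ is not constant, integration against test functions of $y$ shows that
$a_1$ and $a_2$ are smooth. Hence so is $H$, and $H'(x+y)=a_2(x)H'(y)$.
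Differentiate at $x=0$ and set $q=1-a_2'(0)$. We find $H'(y)=a_0e^{(1-q)y}$ for
$y<\ln g(0)$, with $a_0>0$. Taking $y$ very negative gives
$a_2(x)=e^{(1-q)x}$, so the formula for $H'$ holds on all of $\R$. Therefore
$U'=a_0\ln_q+\text{const}$.

By \eqref{eq:functional}, $\ln_qg$ is affine on $[0,r_*)$. Since $g$ tends to
zero at $r_*$ and the second moment is finite, $q<\frac{d+4}{d+2}$ and
$\G=\G_q$. The formula for $U$ follows from (L1) and
$(s\ln_qs)'=(2-q)\ln_qs+1$.
\end{proof}

\section{Regularization of barycenters by functionals with derivatives}
\label{sec:derivatives}
In this section we prove the main part of Theorem \ref{thm:main1}.

\begin{theorem}\label{thm:derivatives}
Let $d\ge2$, and let $F$ be a local regularizer whose integrand depends on
$\xi$. If $F$ preserves an elliptical family $\G$, then $\G=\G_q$ for some
$q\le1$.
\end{theorem}

These hypotheses are in force throughout the section. By Proposition
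\ref{prop:moment}, $F$ has the moment property; in particular
$G_I\in W^{k,1}_{\rm loc}$. We prepare the proof with two propositions.

Both use the following comparison density. Note that $d=\int|x|^2G_I<r_*$. Fix
$0<\delta<\min(1,\sqrt{r_*}-\sqrt d)$. Let $\kappa$ be the convolution of
$\rho_\delta$ with the uniform law on a centered sphere, whose radius, less than
$\sqrt d$, is chosen so that $M(\kappa)=I$. The image $\kappa_V$ of $\kappa$
under $V^{1/2}$ is a bounded density supported in $E_V$, with $M(\kappa_V)=V$
and $\int K(J\kappa_V)<\infty$. Every functional $H$ with the moment property
satisfies
\begin{equation}\label{eq:kappa}
H(G_V)\le H(\kappa_V).
\end{equation}

The first proposition removes the derivatives in all directions but one.

\begin{proposition}\label{prop:thin}
There are orthonormal coordinates on $\R^d$ and a convex function
$\ell:(0,\infty)\times\R^k\to[0,\infty)$ such that:
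\begin{enumerate}[(i)]
\item $\ell(s,0)=0$ for all $s$, and $\ell(1,\cdot)\not\equiv0$;
\item $\ell(s,\zeta)\le C_S\,s(1+|\zeta|/s)^\sigma$ for $s\le S$;
\item the functional
\[
F_\infty(\eta):=\int\ell(\eta,\partial_1\eta,\dots,\partial_1^k\eta)\,dx
\]
has the moment property.
\end{enumerate}
Here $\ell(0,0):=0$, and $F_\infty(\eta):=\infty$ unless
$\partial_1^j\eta\in L^1_{\rm loc}$ for $0\le j\le k$.
\end{proposition}
\begin{proof}
\textbf{Step 1: choice of scales.}
Put
\[
R\cdot\xi:=(R\xi_1,\dots,R^k\xi_k),\qquad
\Lambda(R):=\max_{|\xi|\le1}L(1,R\cdot\xi).
\]
If $L(1,\cdot)$ were bounded above, then so would be each $L(s,\cdot)$, by Lemma
\ref{lem:basic}(a) with $\tau=0$. Being convex, these functions would be
constant, which we have excluded. Hence $\Lambda(R)\to\infty$ as $R\to\infty$,
while $R^{-\sigma}\Lambda(R)\to0$ by (L3).

For large $i$, let $R_i$ maximize $R^{-\sigma}\Lambda(R)$ on $[i,\infty)$. Then
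$\Lambda(\tau R_i)\le\tau^\sigma\Lambda(R_i)$ for $\tau\ge1$. Define
\[
L_i(s,\xi):=L(s,R_i\cdot\xi)/\Lambda(R_i).
\]
Taking $\tau=1+|\xi|$ gives $L_i(1,\xi)\le(1+|\xi|)^\sigma$. By (L2) and Lemma
\ref{lem:basic}(a),
\begin{equation}\label{eq:Libounds}
-C(s+s^\alpha)/\Lambda(R_i)\le L_i(s,\xi)\le C_SK(s,\xi),\qquad s\le S,
\end{equation}
with constants independent of $i$.

A pointwise bounded sequence of convex functions on an open convex set has a
locally uniformly convergent subsequence \cite[Theorem 10.9]{Rockafellar}. We
may thus assume that $L_i\to L_\infty$ locally uniformly. The limit is convex
and nonnegative, and it satisfies $L_\infty(s,0)=0$ and
$\max_{|\xi|\le1}L_\infty(1,\xi)=1$.

\textbf{Step 2: choice of a direction.}
The lines $\R e^{\otimes j}$, with $|e|=1$ and $1\le j\le k$, span $\Xi$, so
their convex hull is $\Xi$. Hence $L_\infty(1,\cdot)$ is not identically zero on
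one of them. Take the corresponding $e$ as the first coordinate vector, and set
\[
\ell(s,\zeta):=L_\infty(s,\zeta_1e,\zeta_2e^{\otimes2},\dots,\zeta_ke^{\otimes k}).
\]
Properties (i) and (ii) hold.

\textbf{Step 3: the thin limit.}
Since $d\ge2$, we can define
\[
D_i:=\diag\big(R_i,R_i^{-1/(d-1)},\dots,R_i^{-1/(d-1)}\big),\qquad
F_i(\eta):=\frac{F(\eta\circ D_i)}{\Lambda(R_i)} .
\]
We have $\det D_i=1$, $G_V\circ D_i=G_{D_i^{-1}VD_i^{-1}}$ and
$M(\eta\circ D_i)=D_i^{-1}M(\eta)D_i^{-1}$. Therefore $F_i$ has the moment
property. A change of variables gives
\[
F_i(\eta)=\int L_i\big(\eta,\Pi_i(\nabla\eta,\dots,\nabla^k\eta)\big)\,dx,
\]
where $\Pi_i$ acts on $j$-tensors as $(D_i/R_i)^{\otimes j}$. The maps $\Pi_i$
have norm at most one, and they converge to the map that sends $\nabla^j\eta$ to
$(\partial_1^j\eta)e^{\otimes j}$.

Write $f_i(V)=F_i(G_V)$. By \eqref{eq:Libounds} and Fatou's lemma,
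\begin{equation}\label{eq:liminf}
F_\infty(G_V)\le\liminf_{i\to\infty}f_i(V).
\end{equation}
For every $\eta\in\Ptwo$ and $\delta>0$ we also have
\begin{equation}\label{eq:limsup}
\lim_{i\to\infty}F_i(\eta*\rho_\delta)=F_\infty(\eta*\rho_\delta)\le F_\infty(\eta).
\end{equation}
The equality is dominated convergence, justified by \eqref{eq:jensen} and
\eqref{eq:Libounds}. The inequality is Jensen's.

\textbf{Step 4: the moment property passes to the limit.}
By \eqref{eq:kappa} and \eqref{eq:Libounds}, the convex functions $f_i$ are
pointwise bounded. Along a subsequence they converge locally uniformly to a
convex function $f_\infty$. For fixed $V$, the subgradients $-B$ in
\eqref{eq:moment} for the functionals $F_i$ are then bounded in $i$. Let $-B_V$
be a limit point; it belongs to $\partial f_\infty(V)$.

Let $0<\theta<1$, and let $\eta\in\Ptwo$ be supported in $E_V$. For small
$\delta$, the measure $\eta*\rho_\delta$ is supported in $E_{V/\theta}$. Apply
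\eqref{eq:moment} for $F_i$ at $V/\theta$ to this measure. Letting $i\to\infty$
with the help of \eqref{eq:limsup}, and then $\delta\to0$, gives
\[
F_\infty(\eta)+\langle B_{V/\theta},M(\eta)-V/\theta\rangle\ge f_\infty(V/\theta).
\]
Along a sequence $\theta\uparrow1$, independent of $\eta$, we have
$B_{V/\theta}\to B$ with $-B\in\partial f_\infty(V)$. Hence
\[
F_\infty(\eta)+\langle B,M(\eta)-V\rangle\ge f_\infty(V).
\]
The choice $\eta=G_V$, together with \eqref{eq:liminf}, shows that
$F_\infty(G_V)=f_\infty(V)$. This proves (iii).
\end{proof}

The functional $F_\infty$ does not couple different lines parallel to $e$, so we
can vary the density on each line separately. For $s\ge0$ let
\[
m_0(s):=\int_\R g(x^2+s)\,dx,\qquad m_2(s):=\int_\R x^2g(x^2+s)\,dx .
\]
These functions are finite and continuous, and they are positive exactly on
$[0,r_*)$. The ratio $m_2/m_0$ is the conditional variance of $G_I$ on a line at
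squared distance $s$ from the origin.

\begin{proposition}\label{prop:variance}
There are $c_0\in\R$ and $c_1\ge0$ such that $m_2(s)=(c_0-c_1s)\,m_0(s)$ for all
$s\ge0$.
\end{proposition}
\begin{proof}
\textbf{Step 1: slices.}
For $u,w>0$ let $v=u^{-2/(d-1)}$ and $V=\diag(w,v,\dots,v)$. For $x\in\R$ and
$z\in\R^{d-1}$ we have $G_V(x,\sqrt v\,z)=h_{|z|^2,u,w}(x)$, where
\[
h_{s,u,w}(x):=uw^{-1/2}g(x^2/w+s).
\]
This slice has mass $u\,m_0(s)$ and second moment $uw\,m_2(s)$. Its energy
\[
\mathcal E(s,u,w):=\int_\R\ell(h,h',\dots,h^{(k)})\,dx,\qquad h=h_{s,u,w},
\]
is defined for almost every $s$. Let $\nu$ be the image of Lebesgue measure
under $z\mapsto|z|^2$. It has a positive density on $(0,\infty)$, and
$\int m_0\,d\nu=\int m_2\,d\nu=1$. By Fubini's theorem,
\[
\beta(u,w):=\int\mathcal E(s,u,w)\,d\nu(s)=u\,F_\infty(G_V).
\]

Let $B$ be the matrix in \eqref{eq:moment} for $F_\infty$ at $V$, and put
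\[
b=b(u,w):=B_{11},\qquad
b'=b'(u,w):=\frac v{d-1}(B_{22}+\dots+B_{dd}).
\]
The function $\beta(u,\cdot)$ is convex, with subgradient $-ub$ at $w$.

Let $\tilde u(s),\tilde w(s)$ be positive Borel functions with finitely many
values, such that $\tilde w\le w$ and $\int\tilde u\,m_0\,d\nu=u$. The slices
$h_{s,\tilde u(s),\tilde w(s)}$ make up a probability density supported in
$E_V$, whose matrix of second moments is diagonal. By \eqref{eq:moment}, the
quantity
\begin{equation}\label{eq:slices}
\int\big[\mathcal E(s,\tilde u,\tilde w)+b\,\tilde u\tilde w\,m_2
+b'\,\tilde u\,s\,m_0\big]\,d\nu
\end{equation}
is smallest for $\tilde u\equiv u$, $\tilde w\equiv w$.

\textbf{Step 2: signs.}
Put $t=uw^{-1/2}$ and $\tau=w^{-1/2}$. If $t\le1$, then \eqref{eq:kappa} gives
\[
F_\infty(G_V)\le\frac1t\int\ell(t\kappa,t\tau\partial_1\kappa,\dots,
t\tau^k\partial_1^k\kappa)
\le\int\ell(\kappa,\tau\partial_1\kappa,\dots,\tau^k\partial_1^k\kappa).
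\]
By Proposition \ref{prop:thin}(i),(ii) and dominated convergence,
\begin{equation}\label{eq:decay}
\beta(u,w)\to0\quad\text{as }w\to\infty .
\end{equation}
The convex function $\beta(u,\cdot)$ is therefore nonincreasing, and $b\ge0$.

Since $\ell$ is convex and vanishes at the origin, $\beta(\cdot,w)$ is convex
and $\beta(u,w)/u$ is nondecreasing in $u$. Thus $F_\infty(G_V)$ is
nonincreasing in $v$, and $b'\ge0$.

\textbf{Step 3: the energy of a slice.}
Fix $u$, a Borel set $Y\subset(0,\infty)$ and $w'<w$. In \eqref{eq:slices} take
$\tilde u\equiv u$, with $\tilde w=w'$ on $Y$ and $\tilde w=w$ elsewhere. Then
\[
\int_Y\big[\mathcal E(s,u,w')-\mathcal E(s,u,w)\big]\,d\nu
\ge u\,b(u,w)\,(w-w')\int_Ym_2\,d\nu .
\]
Add these inequalities over a partition of an interval $[w_0,w_1]$, and let the
mesh tend to zero. The Riemann sums of the monotone function $u\,b(u,\cdot)$
converge to $\beta(u,w_0)-\beta(u,w_1)$. Since $\mathcal E\ge0$,
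\[
\int_Y\mathcal E(s,u,w_0)\,d\nu\ge\big(\beta(u,w_0)-\beta(u,w_1)\big)\int_Ym_2\,d\nu .
\]
Let $w_1\to\infty$ and use \eqref{eq:decay}. We find
$\mathcal E(\cdot,u,w_0)\ge\beta(u,w_0)m_2$ almost everywhere. Both sides have
integral $\beta(u,w_0)$. Hence, for all $u,w>0$,
\begin{equation}\label{eq:proportional}
\mathcal E(s,u,w)=\beta(u,w)\,m_2(s)\quad\text{for almost every }s .
\end{equation}

\textbf{Step 4: $\beta$ is not identically zero.}
Suppose that it is, and write $G=G_I$. Then, at almost every point of $\{G>0\}$,
\[
\ell(tG,t\tau\partial_1G,\dots,t\tau^k\partial_1^kG)=0
\]
for all rational $t,\tau>0$, and by continuity for all $t,\tau>0$. The zero set
of $\ell(1,\cdot)$ is a proper closed convex subset of $\R^k$, so it lies in a
half-space $\{\sum_ja_j\zeta_j\le c\}$ with $a\ne0$. Let $j$ be the largest index
with $a_j\neq0$. Taking $t=1/G(x)$ and $\tau\to\infty$ shows that
$a_j\partial_1^jG\le0$ almost everywhere on $\{G>0\}$, hence on $\R^d$.

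The function $G*\rho$ and its derivatives of order at most $k$ tend to zero at
infinity. On each line parallel to $e$, the function $\partial_1^{j-1}(G*\rho)$
is monotone, so it vanishes. The lower derivatives then vanish one after
another, and $G*\rho=0$. This is impossible.

\textbf{Step 5: exchange of mass between slices.}
Choose $u,w$ such that $\beta(u,w)>0$ and the convex function $\beta(\cdot,w)$
is differentiable at $u$. By Step 2, its derivative satisfies
$\beta_u\ge\beta/u>0$. In \eqref{eq:slices} take $\tilde w\equiv w$ and
$\tilde u=u+\eps\chi$, where $\chi$ has finitely many values and
$\int\chi m_0\,d\nu=0$. Both signs of $\eps$ are allowed. Using
\eqref{eq:proportional} and differentiating at $\eps=0$ gives
\[
\int\chi\,\big[(\beta_u+bw)\,m_2+b's\,m_0\big]\,d\nu=0 .
\]
The bracket is therefore a constant multiple of $m_0$, almost everywhere and, by
continuity, everywhere. The proposition follows, with
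\begin{equation}\label{eq:c1}
c_1=\frac{b'}{\beta_u+bw}\ge0 .
\end{equation}
\end{proof}

It remains to recover $g$ from its conditional variances.

\begin{proof}[Proof of Theorem \ref{thm:derivatives}]
We have
\[
m_0(s)=\int_s^\infty g(r)(r-s)^{-1/2}dr,\qquad
m_2(s)=\int_s^\infty g(r)(r-s)^{1/2}dr .
\]
Fubini's theorem gives
\begin{equation}\label{eq:abel}
\int_s^\infty m_0(t)\,dt=2m_2(s),\qquad
\int_s^\infty\frac{m_0(t)}{\sqrt{t-s}}\,dt=\pi\int_s^\infty g(r)\,dr .
\end{equation}
By Proposition \ref{prop:variance} and the first identity, on $[0,r_*)$ we have
$c_0-c_1s>0$ and
\[
m_2'(s)=-\frac{m_2(s)}{2(c_0-c_1s)} .
\]
Also $m_2(s)\to0$ as $s\to r_*$.

\textbf{Case 1:} $c_1=0$. Then $r_*=\infty$ and $m_0(s)=Ce^{-s/(2c_0)}$. By the
second identity in \eqref{eq:abel}, $g$ is an exponential function, and
$\G=\G_1$.

\textbf{Case 2:} $c_1>0$. Then $r_*=c_0/c_1$ and
$m_0(s)=C(r_*-s)^{\frac1{2c_1}-1}$ on $[0,r_*)$. The second identity in
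\eqref{eq:abel} gives, on the same interval,
\begin{equation}\label{eq:exponent}
g(r)=C'(r_*-r)^a,\qquad a=\frac1{2c_1}-\frac32 .
\end{equation}
Since $g$ is continuous and vanishes at $r_*$, we have $a>0$. Thus $\G=\G_q$
with $q=1-1/a<1$.
\end{proof}

\begin{remark}[Homogeneous integrands]
The proof also identifies $q$. Suppose in Theorem \ref{thm:derivatives} that
$L\big(ts,t(\tau\cdot\xi)\big)=t^m\tau^\omega L(s,\xi)$ for all $t,\tau>0$, with
$\omega>0$. Then $\beta=Cu^mw^{-(m-1+\omega)/2}$, so
\[
\beta_u=\frac{m\beta}u,\qquad bw=\frac{(m-1+\omega)\beta}{2u},\qquad
b'=\frac{(m-1)\beta}{2u}.
\]
By \eqref{eq:c1} and \eqref{eq:exponent}, $q=1-2(m-1)/(\omega+2)$. For example,
when $d\ge2$, the Fisher information can preserve no elliptical family other
than $\G_1$, and $\int|\nabla^k\mu|^2$ none other than $\G_{k/(k+1)}$.
\end{remark}

\begin{remark}[Nonlocal regularizers]
Locality cannot simply be dropped. The functional
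$-\frac12\ln\det\operatorname{Cov}(\mu)$ is convex. By \eqref{eq:gelbrich}, it
reduces \eqref{eq:problem} to the Gaussian matrix problem of \cite{KDLY} for
every elliptical family. It does not penalize irregularity, since it depends on
the covariance alone.
\end{remark}

\section{Second-order regularization for $q$-Gaussian measures}
\label{sec:second}
In this section we show that every $q\in(0,1]$ occurs in Theorem
\ref{thm:derivatives}. Put $\vartheta=(p+1)q-2$ and
\[
F_{q,p}(\mu):=\int_{\{\mu>0\}}\mu^{-\vartheta}Z(\mu)_+^p\,dx,\qquad
Z(\mu):=q\frac{|\nabla\mu|^2}\mu-\Delta\mu .
\]
Where $\mu$ is smooth and positive, $Z(\mu)=-\mu^q\Delta\ln_q\mu$. This is
therefore the functional of Theorem \ref{thm:main2}. For $q=p=1$ it agrees with
the Fisher information on Gaussian measures.

\begin{theorem}\label{thm:second}
Let $d\ge1$, $0<q\le1$ and $p\ge(2-q)/q$. Then $F_{q,p}$ is a local regularizer
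and preserves $\G_q$. For inputs with covariances $A_i$, the covariance of the
unique minimizer of \eqref{eq:problem} is the unique solution $X\in\Sp$ of
\begin{equation}\label{eq:newequation}
X-\gamma f(X)\Big[(1-q)(p+1)I+\frac{2p\,X^{-1}}{\tr X^{-1}}\Big]
=\sum_{i=1}^n\lambda_i(X^{1/2}A_iX^{1/2})^{1/2},
\end{equation}
where
\[
f(X)=c\,(\det X)^{-\frac{(1-q)(p+1)}2}(\tr X^{-1})^p,\qquad
c=(C_1C_0^{1-q})^p\int G_I^{2-q}\,dx .
\]
\end{theorem}
\begin{proof}
The hypotheses give $p\ge1$ and $0\le\vartheta\le p-1$. The function
$(t,Z)\mapsto t^{1-p}Z_+^p$ is convex and nonincreasing in $t$. For $p>1$,
substitute the concave function $t=s^{\vartheta/(p-1)}$; for $p=1$ we have
$\vartheta=0$. In both cases $\Phi(s,Z)=s^{-\vartheta}Z_+^p$ is convex and
nondecreasing in $Z$. Since $Z(\mu)$ is a convex function of $J\mu$, the
integrand of $F_{q,p}$ is convex. Conditions (L1)--(L3) are clear.

Fix $G=G_V$. It belongs to $W^{2,1}_{\rm loc}$ because $q>0$. Let $\psi$ be the
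quadratic polynomial that equals $\ln_qG$ where $G>0$, and put
\[
P:=1+(1-q)\psi,\qquad
h:=-\Delta\psi=C_1C_0^{1-q}(\det V)^{-\frac{1-q}2}\tr V^{-1}>0 .
\]
In the interior of $E_V$ we have $P=G^{1-q}$, $\nabla G/G=\nabla\psi/P$ and
$Z(G)=hG^q$. Hence $F_{q,p}(G)=h^p\int G^{2-q}=f(V)$.

Let $\eta\in\Ptwo\cap W^{2,1}_{\rm loc}$. The tangent plane of $\Phi$ at
$(G,hG^q)$ gives
\[
\Phi(\eta,Z(\eta))\ge(1+\vartheta-p)h^pG^{2-q}-\vartheta h^pP\eta
+p\,h^{p-1}P^2Z(\eta),
\]
and $|P\nabla\eta-\eta\nabla\psi|^2\ge0$ gives
\[
P^2Z(\eta)\ge2qP\,\nabla\psi\cdot\nabla\eta-q|\nabla\psi|^2\eta-P^2\Delta\eta .
\]
Both are equalities for $\eta=G$. The resulting lower bound for the integrand
also holds almost everywhere on $E_V\cap\{\eta=0\}$, because
$1+\vartheta-p\le0$.

We integrate this bound over $E_V$ and move the derivatives off $\eta$. If
$q<1$, there are no boundary terms, since $P=0$ on $\partial E_V$. If $q=1$, we
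first multiply by a standard cutoff $\chi(x/R)$ with values in $[0,1]$. The
extra terms are at most $C\int_{|x|\ge R}\eta$ and vanish as $R\to\infty$. We
have
\[
-2q\operatorname{div}(P\nabla\psi)-q|\nabla\psi|^2-\Delta(P^2)
=2hP-(2-q)|\nabla\psi|^2 .
\]
Therefore
\[
F_{q,p}(\eta)\ge(1+\vartheta-p)f(V)+\int_{E_V}Q\eta\,dx,
\]
with equality for $\eta=G$, where
\[
Q:=(2p-\vartheta)h^pP-p(2-q)h^{p-1}|\nabla\psi|^2 .
\]
Outside $E_V$ we have $P<0$, hence $Q\le0$. It follows that
\[
F_{q,p}(\eta)-F_{q,p}(G)\ge\int_{\R^d}Q\,(\eta-G)\,dx .
\]
Since $Q$ is a quadratic polynomial, the right-hand side is zero when $\eta$ has
mean zero and covariance $V$. Lemma \ref{lem:sufficient} now applies. Inserting
\[
\nabla f(X)=-f(X)\Big[\frac{(1-q)(p+1)}2X^{-1}+\frac{p\,X^{-2}}{\tr X^{-1}}\Big]
\]
into \eqref{eq:general} gives \eqref{eq:newequation}.
\end{proof}

\section{Regularization for $\varphi$-exponential measures on the line}
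\label{sec:line}
The proof of Theorem \ref{thm:derivatives} compares different slices of one
density. On the line there is only one slice, and in this section we show that
the conclusion fails there.

\begin{theorem}\label{thm:line}
Let $d=1$ and $p>1$. The local regularizer $F(\mu)=\int|\mu''|^p\,dx$ preserves
a $\varphi$-exponential family $\G^{(p)}$. These families are pairwise
different, and $\G^{(p)}$ is not $q$-Gaussian if $p\ne2$. For inputs with
variances $A_i$, the variance of the minimizer of \eqref{eq:problem} is the
unique positive solution of
\[
X-\gamma(3p-1)F(G_1)\,X^{\frac{1-3p}2}=\sqrt X\sum_{i=1}^n\lambda_i\sqrt{A_i}\,.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: the profile.}
For $x_0\in[0,1]$ let $P(x)=(1-x^2)_+(x^2-x_0^2)$. The integral
$\int_0^1\operatorname{sgn}(P)|P|^{1/(p-1)}dx$ is continuous in $x_0$, positive
for $x_0=0$ and negative for $x_0=1$. Fix $x_0\in(0,1)$ for which it vanishes.
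Then there is an even function $H\in C^2(\R)$, vanishing for $|x|\ge1$, with
\[
H''=\operatorname{sgn}(P)\,|P|^{1/(p-1)} .
\]
We have $H'(0)=H'(1)=0$, and $H''$ is negative on $[0,x_0)$ and positive on
$(x_0,1)$. Hence $H'<0$ and $H>0$ on $(0,1)$.

We claim that $H''(x)>H'(x)/x$ on $(0,1)$. The function $H''$ is strictly
increasing on $[0,x_0]$, so for $x\le x_0$ the value $H''(x)$ exceeds the
average $H'(x)/x$ of $H''$ over $[0,x]$. For $x>x_0$ the two sides have opposite
signs. Consequently $H'(x)/x$ increases strictly from $H''(0)<0$ to $0$.

Choose $a_1,a_2>0$ so that $g(r)=a_1H(a_2\sqrt r)$ is a generator, and let
$\G^{(p)}$ be its family. Both $g$ and $-g'$ are positive, continuous and
strictly decreasing on $[0,r_*)$. Thus $\varphi(g(r)):=-g'(r)$ defines a
positive, continuous, strictly increasing function on $(0,g(0)]$. Extend it
continuously by a multiple of $s$. Then $\frac d{dr}\ln_\varphi g(r)=-1$, so
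$\G^{(p)}$ is $\varphi$-exponential.

The only zero of $H''$ in $(0,1)$ has order exactly $1/(p-1)$, so the family
determines $p$. If it is $q$-Gaussian, then $H=C(1-x^2)^a$ on $(-1,1)$ for some
$a>0$, and
\[
H''=2aC(1-x^2)^{a-2}\big((2a-1)x^2-1\big).
\]
This function has only simple zeros in $(0,1)$, which forces $p=2$.

\textbf{Step 2: minimality.}
On $(-1,1)$ we have $P''=Q$, where $Q(x):=2(1+x_0^2)-12x^2$. The polynomial $Q$
is negative for $|x|\ge1$. Let $\eta\ge0$ belong to $W^{2,1}_{\rm loc}(\R)$ and
have finite mass and second moment. Integration by parts gives
\[
\int P\eta''\,dx=\int_{-1}^1Q\eta\,dx+2(1-x_0^2)\big(\eta(1)+\eta(-1)\big)
\ge\int_\R Q\eta\,dx,
\]
with equality for $\eta=H$. By convexity,
$|\eta''|^p\ge|H''|^p+pP(\eta''-H'')$. Hence
\[
\int|\eta''|^p\,dx-\int|H''|^p\,dx\ge p\int_\R Q\,(\eta-H)\,dx .
\]
The right-hand side is zero if $\eta$ and $H$ have the same mass and second
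moment. By scaling, each $G_V$ minimizes $F$ among the centered probability
measures of variance $V$, and $f(V)=F(G_1)V^{(1-3p)/2}$. Lemma
\ref{lem:sufficient} completes the proof.
\end{proof}

\end{document}
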